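\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1.}}
\newcommand{\fin}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf Simultaneous controllability of quasilinear parabolic equations by one multiplicative mobile control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonnegative solutions of $y_t-(a(y)y_x)_x=uy$ on an interval, with Dirichlet conditions and a control acting in a short window that may jump finitely many times. One open-loop control must serve a compact set of continuous initial states $y_0$ and a compact family of positive $C^1$ diffusion laws $a$. We prove that, in any prescribed time, the final state can be made uniformly close to a continuous function $F(a,x,y_0(x))$, on every such set of states, if and only if $F$ respects the zero state, the order, and the scaling $(a,y)\mapsto(a(\lambda\,\cdot),y/\lambda)$. For a single law, a nonzero target can be approached by a control independent of the initial state, among states of bounded height and mass bounded below, exactly when $a$ is not constant. We also bound the cost from below. If the laws vary by at most a factor $1+\delta$, then changing the mass ratio of two proportional states by a factor $\lambda>1$, with final masses of order one, costs at least $\delta^{-1}\log\lambda-O(1)$. The leading term is attained for a pair of heat equations.
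\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Multiplicative control, Mobile support, Ensemble controllability, Control cost}

\section{Introduction and main results}

The controllability of quasilinear parabolic equations is usually studied near an equilibrium, by comparison with a linear problem (see, e.g., \cite{Bec,LZ,KLZ}). For multiplicative controls, global approximate controllability is known for semilinear equations, subject to the sign restrictions imposed by the maximum principle \cite{CFK,DPU}.

Fern\'andez and Khapalov \cite{FK} considered multiplicative controls supported in a short interval. They proved that the one-dimensional heat equation is approximately controllable between nonnegative states if the interval moves, and that it is not if the interval is static. A degenerate version is treated in \cite{LG}. Liu \cite{Liu} took up the quasilinear equation. The main theorem there asserts approximate controllability from small smooth data, and rests on linearization and a fixed point argument. In these works the control is designed for one known equation and one known initial state.

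We ask how much of this knowledge is needed. Steering a family of systems by one input is called ensemble control. It has been studied for ordinary differential equations \cite{LK,ABS} and for linear parabolic equations with additive controls \cite{DL}. We know of no earlier result of this kind for quasilinear diffusion.

Fix $T>0$ and $l\in(0,1)$, and write $Q_T=(0,1)\times(0,T)$. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(a(y)y_x)_x=u(x,t)y &\text{in } Q_T,\\[1mm]
y(0,t)=y(1,t)=0 &\text{in } (0,T),\\[1mm]
y(x,0)=y_0(x) &\text{in } (0,1).
\end{array}\right.
\end{equation}
A \emph{mobile control} is a function $u\in C_c^\infty(Q_T)$ that vanishes for $x\notin\omega(t)=(r(t),r(t)+l)$, where $r:[0,T]\to[0,1-l]$ is some piecewise constant function with finitely many jumps. These controls are admissible in \cite{FK,Liu}.

Let $X$ be the space of continuous functions on $[0,1]$ vanishing at both ends, with the maximum norm $\|\cdot\|$, and let $X_+$ be its nonnegative cone. A \emph{law} is a positive function $a\in C^1([0,\infty))$. No growth condition is imposed. Laws carry the topology of $C^1$ convergence on bounded intervals, and $\A$ always denotes a compact set of laws. We write
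\[
S_a^uy_0=y(\cdot,T),\qquad a^\lambda(s)=a(\lambda s).
\]
Every control obeys the comparison principle and a scaling identity:
\begin{equation}\label{obs}
y_0\le z_0\ \Longrightarrow\ S^u_ay_0\le S^u_az_0,
\qquad\quad
S^u_a(\lambda y_0)=\lambda S^u_{a^\lambda}y_0\quad(\lambda>0).
\end{equation}

For a constant law, proportional states therefore stay in the same proportion. Our first theorem shows that this obstruction is expensive to overcome when the laws are nearly constant. We charge only for the positive part of the control:
\[
U(u)=\int_0^T\|u^+(\cdot,t)\|_{L^\infty(0,1)}\,dt\le T\|u\|_{L^\infty(Q_T)}.
\]

\begin{theorem}\label{cost}
Let $\phi\in X_+$ with $\|\phi\|=1$.
\begin{enumerate}
\item[(i)] Let $a_0,a_1$ be laws, possibly equal, with values in $[\kappa,(1+\delta)\kappa]$, where $\kappa,\delta>0$. Let $u\in L^\infty(Q_T)$ have arbitrary support. For $i=0,1$, let $y_i\in L^2(0,T;H^1_0)\cap C([0,T];L^2)$ be a nonnegative solution of \eqref{sys} with law $a_i$ and initial state $\mu_i\phi$, $\mu_i>0$. Then the numbers $Z_i=\mu_i^{-1}\int_0^1y_i(x,T)\,dx$ are positive, and
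\begin{equation}\label{low}
U(u)\ge\frac1\delta\log\frac{Z_0}{Z_1}+\log Z_0 .
\end{equation}
\item[(ii)] Let $a_0\equiv1$, $a_1\equiv1+\delta$, $y_d\in X_+\setminus\{0\}$, $\lambda>1$ and $\varepsilon>0$. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some mobile control satisfies
\[
\|S^u_{a_0}\phi-y_d\|<\varepsilon,\qquad
\|S^u_{a_1}\phi-y_d/\lambda\|<\varepsilon,\qquad
U(u)\le\frac{\log\lambda}{\delta}+C\log\frac1\delta .
\]
Hence $1/\delta$ in \eqref{low} cannot be replaced by $c/\delta$ with $c>1$.
\end{enumerate}
\end{theorem}

Our main theorem says that, when the cost is unrestricted, \eqref{obs} is the only obstruction to prescribing the final state as a pointwise function of the initial state and the law.

\begin{theorem}\label{main}
Let $F:\A\times[0,1]\times[0,\infty)\to[0,\infty)$ be continuous, with $F(a,x,0)=0$. The following are equivalent.
\begin{enumerate}
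\item[(a)] For every compact $K\subset X_+$ and every $\varepsilon>0$, there is one mobile control $u$ such that
\[
\|S^u_ay_0-F(a,\cdot,y_0(\cdot))\|<\varepsilon\qquad\text{for all } a\in\A,\ y_0\in K.
\]
\item[(b)] $F(a,x,s)$ is nondecreasing in $s$, and
\begin{equation}\label{hom}
F(a,x,\lambda s)=\lambda F(a^\lambda,x,s)\quad\text{whenever } \lambda>0\text{ and } a,a^\lambda\in\A .
\end{equation}
\end{enumerate}
\end{theorem}

The theorem yields two criteria. The first tells when the control can be chosen without knowing the initial state or the law.

\begin{corollary}\label{blind}
Let $y_d\in X_+\setminus\{0\}$ and $B_R=\{y_0\in X_+:\|y_0\|\le R,\ \int_0^1y_0\,dx\ge1/R\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $R>1$ and $\varepsilon>0$, there is one mobile control such that $\|S^u_ay_0-y_d\|<\varepsilon$ for all $a\in\A$ and $y_0\in B_R$.
\item[(b)] $a^\lambda\notin\A$ for all $a\in\A$ and all positive $\lambda\ne1$.
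\end{enumerate}
For $\A=\{a\}$, these conditions hold if and only if $a$ is not constant.
\end{corollary}

The second tells when different equations can be steered independently.

\begin{corollary}\label{ens}
The following are equivalent.
\begin{enumerate}
\item[(a)] For all continuous maps $y_0:\A\to X_+\setminus\{0\}$ and $y_d:\A\to X_+$ and all $\varepsilon>0$, there is one mobile control such that $\|S^u_ay_0(a)-y_d(a)\|<\varepsilon$ for all $a\in\A$.
\item[(b)] No two distinct laws $a,b\in\A$ satisfy $b=a^\lambda$ with $\lambda>0$.
\end{enumerate}
\end{corollary}

For instance, Corollary \ref{ens} applies to the family $\kappa(1+s)^\gamma$ with $1\le\kappa\le2$ and $0\le\gamma\le1$, which contains a continuum of heat equations. Corollary \ref{blind} applies to its part with $\gamma\ge1/2$.

Since $X_+$ is dense in the nonnegative cone of $L^2(0,1)$, Corollary \ref{ens} for a single law contains \cite[Theorem 1.2]{Liu} for $y_0\not\equiv0$, with no smallness assumption. Corollary \ref{blind} goes further for every nonconstant law: the control can be fixed before the initial state is given. This is impossible for the linearized equations. We use no result of \cite{Liu}. In Theorem \ref{main} and its corollaries, we do not bound the size of $u$ or the number of jumps from above.

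The construction writes a fine sinusoidal pattern on the state, lets it decay while the state is rescaled by factors $\lambda_1,\dots,\lambda_n$, and reads it with a second pattern. On average, this produces a reaction term of either sign proportional to
\[
y\exp\big(-a(\lambda_1y)-\dots-a(\lambda_ny)\big).
\]
The exponential factors are closed under multiplication, so the Stone--Weierstrass theorem applies. The pulse sequence is modelled on the spin echo measurement of diffusion constants \cite{ST}. Generating new directions from products of modes goes back to \cite{AS}; see \cite{DPU} for the bilinear heat equation. We borrow the semigroup of approximately reachable operators from \cite{BP}. The approximation of increasing maps by scalar flows also appears in \cite{LLS}.

Section \ref{s2} proves the lower bound. Section \ref{s3} realizes multiplication operators by mobile controls and shows that the bound is sharp. Section \ref{s4} produces nonlinear operators in short time. Theorem \ref{main} and its corollaries are proved in Section \ref{s5}.

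\section{A lower bound for the cost of simultaneous control}\label{s2}

Consider the linear problem
\begin{equation}\label{lin}
v_t-(bv_x)_x=uv\ \text{ in } Q_T,\qquad v(0,t)=v(1,t)=0,\qquad v(\cdot,0)=\phi .
\end{equation}
We compare two diffusion coefficients by an inequality that does not involve the size of the potential. The entropy identity in its proof is of the type used in \cite{MMP}.

\begin{proposition}\label{power}
Let $b_0,b_1\in L^\infty(Q_T)$ have positive lower bounds and satisfy $\Lambda^{-1}b_0\le b_1\le\Lambda b_0$. Let $u\in L^\infty(Q_T)$ with $u\le0$, and let $0\le\phi\le1$. Then the corresponding weak solutions of \eqref{lin} satisfy
\[
\int_0^1v_1(x,T)\,dx\ge\Big(\int_0^1v_0(x,T)\,dx\Big)^{\Lambda}.
\]
\end{proposition}

\pf{Proposition \ref{power}}
By the energy estimate and uniqueness, $v(\cdot,T)$ converges weakly in $L^2$ when the coefficients are mollified and $\phi$ is approximated in $L^2$. These operations can be made to preserve the hypotheses. We may thus assume that $b_0,b_1,u$ are smooth on $\overline{Q_T}$ and that $0\not\equiv\phi\in C_c^\infty(0,1)$. It also suffices to prove the inequality with $dx$ replaced by $\psi\,dx$, where $0\not\equiv\psi\in C_c^\infty(0,1)$ and $0\le\psi\le1$.

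For $\theta\in[0,1]$, put $b=b_0^{1-\theta}b_1^\theta$. Let $v$ solve \eqref{lin}, and let $p$ solve
\[
-p_t-(bp_x)_x=up,\qquad p(0,t)=p(1,t)=0,\qquad p(\cdot,T)=\psi .
\]
Both functions are smooth on $\overline{Q_T}$ and positive in $Q_T$. Set
\[
Z(\theta)=\int_0^1\psi\,v(\cdot,T)\,dx=\int_0^1\phi\,p(\cdot,0)\,dx\in(0,1].
\]
Differentiating \eqref{lin} in $\theta$ and testing with $p$ gives
\begin{equation}\label{Zp}
Z'(\theta)=-\iint_{Q_T}\log(b_1/b_0)\,b\,v_xp_x\,dx\,dt .
\end{equation}

If $\Phi$ is smooth and convex with $\Phi(0)=0$, then $v\Phi'(v)-\Phi(v)\ge0$. Since $u\le0$,
\begin{align*}
\frac d{dt}\int_0^1\Phi(v)p\,dx
&=-\int_0^1b\,\Phi''(v)v_x^2p\,dx+\int_0^1u\big(v\Phi'(v)-\Phi(v)\big)p\,dx\\
&\le-\int_0^1b\,\Phi''(v)v_x^2p\,dx .
\end{align*}
Take $\Phi(s)=(s+\eta)\log(s+\eta)-\eta\log\eta$, integrate in time, and let $\eta\to0$. Using in turn $\phi\log\phi\le0$, $\psi\le1$ and Jensen's inequality, we get
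\[
\iint_{Q_T}b\,\frac{p\,v_x^2}{v}
\le-\int_0^1\psi v\log v\,\Big|_{t=T}dx
\le-\int_0^1\psi v\log(\psi v)\Big|_{t=T}dx
\le-Z\log Z .
\]
Reversing time exchanges $(v,\phi)$ and $(p,\psi)$, so $\iint b\,v\,p_x^2/p\le-Z\log Z$ as well. By \eqref{Zp} and the Cauchy--Schwarz inequality, $D=-\log Z$ satisfies $|D'|\le D\log\Lambda$. Hence $D(1)\le\Lambda D(0)$. \fin

\pf{Theorem \ref{cost}(i)}
The function
\[
v_i=\mu_i^{-1}y_i\exp\Big(-\int_0^t\|u^+(\cdot,\sigma)\|_{L^\infty}\,d\sigma\Big)
\]
solves \eqref{lin} with $b_i=a_i(y_i)$ and the nonpositive potential $u-\|u^+(\cdot,t)\|_{L^\infty}$. Its final mass is $e^{-U(u)}Z_i$. For $b\equiv\kappa$ the final mass is positive, by comparison with a damped heat equation. Proposition \ref{power} therefore gives $Z_i>0$. Applied to $b_0,b_1$ with $\Lambda=1+\delta$, it gives
\[
U(u)-\log Z_1\le(1+\delta)\big(U(u)-\log Z_0\big),
\]
which is \eqref{low}. \fin

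\section{Multiplication operators and mobile controls}\label{s3}

To allow barriers of either sign, we extend each law by $a(s)=a(0)e^{sa'(0)/a(0)}$ for $s<0$. We write $A(s)=\int_0^sa$, and denote by $P_{t,a}$ the time $t$ map of \eqref{sys} with $u=0$. We first recall some standard facts.

\begin{lemma}\label{std}
For $y_0\in X$ and $u\in C_c^\infty(Q_T)$, problem \eqref{sys} has a unique solution in $C(\overline{Q_T})\cap C^{2,1}([0,1]\times(0,T])$. It satisfies \eqref{obs} and the following.
\begin{enumerate}
\item[(i)] $\|y(\cdot,t)\|\le e^{U(u)}\|y_0\|$. If $y_0\in X_+\setminus\{0\}$, then $y>0$ in $(0,1)\times(0,T]$.
\item[(ii)] The map $(a,y_0)\mapsto S^u_ay_0$ is continuous. It sends $\A\times B$ to a relatively compact subset of $X$ whenever $B$ is bounded.
\item[(iii)] $P_{t,a}$ does not increase distances in $H^{-1}(0,1)$.
\end{enumerate}
\end{lemma}

Indeed, (i) is the maximum principle. The H\"older estimates of \cite[Ch.~III, \S10]{LSU} apply to $y$. The Schauder estimates of \cite[Ch.~IV]{LSU} then apply to $z=A(y)$, which solves $z_t=a(y)z_{xx}+ua(y)y$. Barriers as in Lemma \ref{bar} give equicontinuity at $t=0$. Existence thus follows from the smooth case \cite[Ch.~V, \S6]{LSU}. Order and uniqueness follow from
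$\frac d{dt}\int(y-\tilde y)^+\le\|u\|_{L^\infty}\int(y-\tilde y)^+$,
and compactness with uniqueness gives (ii). Finally, for $u=0$,
\[
\frac12\frac d{dt}\|y-\tilde y\|_{H^{-1}}^2=-\int_0^1\big(A(y)-A(\tilde y)\big)(y-\tilde y)\,dx\le0 .
\]

The next lemma allows rough perturbations of the initial state. We shall often use it with $c=0$.

\begin{lemma}\label{bar}
Let $c\in C_c^\infty((0,1)^2)$ and $\Theta(x,\theta)=\exp\int_0^\theta c(x,\sigma)\,d\sigma$. Given a compact $K\subset X$ and $\beta>0$, there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$, $a\in\A$, $z\in K$ and $\|y_0-z\|\le1$, then the solution with $u=\tau^{-1}c(x,t/\tau)$ satisfies
\[
\Big|\frac{y(x,t)}{\Theta(x,t/\tau)}-z(x)\Big|\le\|y_0-z\|+\beta\qquad(0\le x\le1,\ 0\le t\le\tau).
\]
\end{lemma}

\pf{Lemma \ref{bar}}
Choose $\varphi$ with $\|\varphi-z\|\le\beta/4$ from a finite subset of $C_c^\infty(0,1)$ that depends only on $K$ and $\beta$. Put
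\[
w^\pm=\Theta(x,t/\tau)\Big(\varphi(x)\pm\big(\|y_0-z\|+\beta/2+Ct\big)\Big).
\]
If $C\tau\le\beta/4$, then $|(a(w^\pm)w^\pm_x)_x|\le C_0$, with $C_0$ independent of $a,z,y_0,C,\tau$. Also $w_t^\pm-uw^\pm=\pm C\Theta$. Take $C>C_0/\min\Theta$ and $\tau_0=\beta/(4C)$. Then $w^+$ is a strict supersolution, $w^-$ is a strict subsolution, and $w^-<y<w^+$ on the parabolic boundary. There can be no first contact point, so these inequalities hold up to time $\tau$. \fin

By an \emph{operator} we mean a continuous map $G:\A\times X_+\to X_+$, written $G_ay$. Operators are composed at fixed $a$. For $t\ge0$, let $\G_t$ be the set of operators $G$ with the following property. For every compact $K\subset X_+$ and every $\varepsilon>0$, there is a mobile control $u$ on a time interval $(0,\tau)$, with $|\tau-t|<\varepsilon$, whose end map satisfies
\[
\sup_{a\in\A,\ y\in K}\|S^u_ay-G_ay\|<\varepsilon .
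\]
An operator lies in $\G_t$ if, on each set $\A\times K$, it is a uniform limit of elements of $\G_{t_k}$ with $t_k\to t$. Clearly $P_t\in\G_t$.

\begin{lemma}\label{mult}
\begin{enumerate}
\item[(i)] If $G\in\G_t$ and $G'\in\G_{t'}$, then $G'G\in\G_{t+t'}$.
\item[(ii)] If $0\le m\in C([0,1])$, then $M_m:y\mapsto my$ belongs to $\G_0$. The approximating controls can be chosen with $U(u)\le N_l\log^+\|m\|$, where $N_l$ depends only on $l$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{mult}}
(i) By continuity and compactness, there is $\beta>0$ such that $\|z-G_ay\|<\beta$ implies $\|G'_az-G'_aG_ay\|<\varepsilon/2$ for all $(a,y)\in\A\times K$. Choose $u$ that approximates $G$ within $\beta$ on $K$. Then choose $u'$ that approximates $G'$ within $\varepsilon/2$ on the compact set $\{S^u_ay:a\in\A,\ y\in K\}$. Their concatenation is the required mobile control.

(ii) Elements of $K$ are uniformly small near the endpoints. We may therefore replace $m$ by $e^\gamma$, where $\gamma\in C_c^\infty(0,1)$ and $\gamma\le\log^+\|m\|$. Cover $(0,1)$ by $N_l$ windows $(r,r+l)$, and write $\gamma=\sum_i\gamma_i$ by a subordinate partition of unity. Let $\rho\in C_c^\infty(0,1)$ be a probability density. Lemma \ref{bar} with $c=\gamma_i(x)\rho(\theta)$ shows that $M_{e^{\gamma_i}}\in\G_0$, at cost $\|\gamma_i^+\|$. Now apply (i). \fin

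In particular, \eqref{obs} gives
\begin{equation}\label{Pl}
P_t^\lambda:=M_{1/\lambda}P_tM_\lambda\in\G_t,\qquad (P_t^\lambda)_a=P_{t,a^\lambda}.
\end{equation}

\pf{Theorem \ref{cost}(ii)}
Choose $x_0$ with $\phi(x_0)=1$, and a window $\omega$ containing $x_0$. Define $\mu$ and $d$ by
\[
\frac{\mu T}2=\frac{\log\lambda}\delta,\qquad d=\frac\pi{\sqrt\mu}.
\]
Let $x_\pm=x_0\pm d/2$ and $J=[x_-,x_+]$. For small $\delta$, we have $J\subset\omega$ and $\phi\ge1/2$ on $J$. Let $\psi=\frac12\cos(\pi(x-x_0)/d)$ on $J$, and $\psi=0$ elsewhere. We follow both equations, with diffusivity $\kappa\in\{1,1+\delta\}$, through three steps.

\emph{Step 1.} Multiply by $\psi/\phi\le1$, extended by zero outside $J$. By Lemma \ref{mult}, both states come arbitrarily close to $\psi$, in arbitrarily short time and at zero cost.

\emph{Step 2.} Take $\chi,W\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $W\ge0$. Require $\chi=1$ and $W=0$ on $J$, and $W>0$ on an open interval adjacent to each end of $J$. Apply $u=\mu\chi-nW$ for time $T/2$. The cost is $\delta^{-1}\log\lambda$.

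Let $v$ be the solution starting from $\psi$, and put $w=v-e^{(1-\kappa)\mu t}\psi$. Then $w$ starts from zero and solves the same equation with bounded point sources at $x_\pm$. Hence
\[
\frac12\frac d{dt}\|w\|_{L^2}^2+\int_0^1(w_x^2+nWw^2)\,dx\le\mu\|w\|_{L^2}^2+C_\delta\big(|w(x_-)|+|w(x_+)|\big).
\]
For every $\beta>0$, we have $|w(x_\pm)|\le\beta\|w_x\|_{L^2}+C_\beta(\int Ww^2)^{1/2}$. Young's and Gronwall's inequalities show that $w(\cdot,T/2)\to0$ in $L^2$ as $n\to\infty$. The two states thus come arbitrarily close in $L^2$ to $\psi$ and $\psi/\lambda$. A smooth cutoff in time makes $u$ a mobile control. It does not increase the cost, and it changes the states as little as we wish.

\emph{Step 3.} Let both states evolve freely for time $T/2$. Write $\Gamma_t(x,\xi)$ for the Dirichlet heat kernel of $\partial_x^2$ on $(0,1)$. For both values of $\kappa$, the evolution of $\psi/\int\psi$ tends uniformly to $\Gamma_{T/2}(\cdot,x_0)$ as $\delta\to0$. Fix $\zeta\in C_c(0,1)$ with $0\le\zeta\le1$ and $\|(1-\zeta)y_d\|<\varepsilon/2$, and finally multiply by
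\[
m=\frac{\zeta y_d}{\Gamma_{T/2}(\cdot,x_0)\int_0^1\psi\,dx}.
\]
Since $\int\psi=\mu^{-1/2}$, this costs $O(\log(1/\delta))$.

For small $\delta$, the ideal final states are at distance less than $\varepsilon$ from $y_d$ and $y_d/\lambda$. For each such $\delta$, the errors in the three steps can be made arbitrarily small. The short durations of the two multiplications are subtracted from the free evolution, so the total time is $T$. \fin

\section{Nonlinear operators generated by oscillating controls}\label{s4}

For $n\ge0$ and $\lambda_1,\dots,\lambda_n>0$, consider the function
\begin{equation}\label{g}
g(a,s)=\exp\Big(-\sum_{j=1}^na(\lambda_js)\Big).
\end{equation}
The following lemma is the basic step of the construction. It matters that its constant does not depend on the compact set $K$.

\begin{lemma}\label{echo}
Given $R\ge1$ and $g$ as in \eqref{g}, there are $C,\epsilon_0>0$ with the following property. Let $c\in C([0,1])$ with $\|c\|\le R$, let $0<\epsilon\le\epsilon_0$, and let $K\subset X_+$ be compact with $\|y\|\le R$ on $K$. Then there are arbitrarily small $t>0$ and operators $E\in\G_t$ such that
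\[
\|E_ay-y-\epsilon^2c\,g(a,y)\,y\|\le C\epsilon^3\qquad\text{for all } a\in\A,\ y\in K.
\]
\end{lemma}

\pf{Lemma \ref{echo}}
Assume $3R\epsilon\le1$. Constants below depend only on $R$, $g$ and $\A$. Put $\Psi_ay=y+\epsilon^2c\,g(a,y)y$. If $n=0$, take $E=P_tM_{1+\epsilon^2c}$ with $t$ small. If $n\ge1$, Lemma \ref{mult} and \eqref{Pl} show that
\[
E^k=M_{1+\epsilon c\cos kx}\;P^{\lambda_n}_{1/k^2}\cdots P^{\lambda_1}_{1/k^2}\;M_{1+2\epsilon\cos kx}\in\G_{n/k^2}.
\]

\emph{Step 1: the weak limit.} Let $(a_k,y_k)\to(a,y)$ in $\A\times K$ along a sequence $k\to\infty$. We claim that, along a subsequence,
\begin{equation}\label{weak}
E^k_{a_k}y_k\rightharpoonup\Psi_ay+e\ \text{ in } L^2(0,1),\qquad\|e\|_{L^\infty}\le C_1\epsilon^3 .
\end{equation}
Let $v_k(x,\sigma)$, $0\le\sigma\le n$, be the state between the two outer multiplications, in the time variable $\sigma=k^2t$. Thus $v_k(\cdot,0)=(1+2\epsilon\cos kx)y_k$, and for $j-1<\sigma<j$,
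\[
\partial_\sigma v_k=k^{-2}\big(A_{kj}(v_k)\big)_{xx},\qquad A_{kj}(s)=\int_0^sa_k(\lambda_jr)\,dr .
\]
Apply Lemma \ref{bar} for the free flow successively to the compact families $\{b^{\lambda_j}:b\in\A\}$, with $z=y_k$ and $\beta=R\epsilon/n$. For large $k$ this gives $|v_k-y_k|\le3R\epsilon$. By Taylor's formula,
\begin{equation}\label{tay}
A_{kj}(v_k)=A_{kj}(y_k)+a_k(\lambda_jy_k)(v_k-y_k)+\rho_k,\qquad|\rho_k|\le C_2\epsilon^2 .
\end{equation}
For $\varphi\in C_c^\infty(0,1)$, two integrations by parts give
\begin{align}
\frac d{d\sigma}\int_0^1v_k\varphi\,dx&=O_\varphi(k^{-2}),\label{m0}\\
\frac d{d\sigma}\int_0^1v_k\varphi\cos kx\,dx&=-\int_0^1A_{kj}(v_k)\varphi\cos kx\,dx+O_\varphi(k^{-1}).\label{m1}
\end{align}
From \eqref{m0}, $v_k(\cdot,n)\rightharpoonup y$.

By \eqref{m1} and the Arzel\`a--Ascoli theorem, we may assume that $v_k(\cdot,\sigma)\cos kx\rightharpoonup q(\cdot,\sigma)$ for every $\sigma$. We may also assume that $\rho_k\cos kx$ converges weakly-$*$ in $L^\infty((0,1)\times(0,n))$ to some $\rho$, with $|\rho|\le C_2\epsilon^2$. The functions $A_{kj}(y_k)$, $a_k(\lambda_jy_k)$ and $y_k$ converge uniformly. Hence \eqref{tay}, \eqref{m1} and the Riemann--Lebesgue lemma give
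\[
q(\cdot,0)=\epsilon y,\qquad\partial_\sigma q=-a(\lambda_jy)q-\rho\quad(j-1<\sigma<j).
\]
Solving this linear equation yields $|q(\cdot,n)-\epsilon\,g(a,y)y|\le nC_2\epsilon^2$. Since
\[
E^k_{a_k}y_k=v_k(\cdot,n)+\epsilon c\,v_k(\cdot,n)\cos kx\rightharpoonup y+\epsilon c\,q(\cdot,n),
\]
we obtain \eqref{weak} with $C_1=nRC_2$.

\emph{Step 2: removal of the oscillations.} Decrease $\epsilon_0$ so that $C_1\epsilon_0^3\le1$. Apply Lemma \ref{bar} to the compact set $\Psi(\A\times K)$. For every sufficiently small $\tau>0$ and all $z$ in this set,
\begin{equation}\label{rel}
\|P_{\tau,b}(z+e')-z\|\le(C_1+1)\epsilon^3\qquad(b\in\A,\ e'\in X,\ \|e'\|\le C_1\epsilon^3).
\end{equation}
Fix such a $\tau$. We show that $E=P_\tau E^k$ has the required property, with $C=C_1+2$, for all large $k$.

Otherwise the estimate fails at points $(a_k,y_k)$ along some sequence. We may assume that these points converge to $(a,y)$ and that \eqref{weak} holds. Choose $e_k\in X$ with $\|e_k\|\le C_1\epsilon^3$ and $e_k\to e$ in $L^2$. The sequences $E^k_{a_k}y_k$ and $\Psi_ay+e_k$ are bounded in $X$, and their difference tends to zero in $H^{-1}$. By Lemma \ref{std}(ii) and (iii), the difference of their images under $P_{\tau,a_k}$ tends to zero in $X$. Together with \eqref{rel} and $\Psi_{a_k}y_k\to\Psi_ay$, this is a contradiction. \fin

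Next we identify the reaction terms that sums of these steps can approximate.

\begin{lemma}\label{dense}
Let $V(\theta,a,x,s)$ be continuous on $[0,1]\times\A\times[0,1]\times[0,\infty)$. Suppose that it vanishes at $s=0$ and satisfies \eqref{hom} for each $\theta$. Then on $\Sigma=[0,1]\times\A\times[0,1]\times[0,R]$ it is a uniform limit of finite sums
\begin{equation}\label{sum}
\sum_ic_i(\theta,x)\,g_i(a,s)\,s,
\end{equation}
where the $c_i$ are continuous and the $g_i$ have the form \eqref{g}.
\end{lemma}

\pf{Lemma \ref{dense}}
The map $\pi(\theta,a,x,s)=(\theta,x,a^s)$, with $a^0\equiv a(0)$, sends $\Sigma$ continuously onto a compact subset $Y$ of the metrizable space $[0,1]^2\times C([0,\infty))$.

If $s,s'>0$ and $a^s=b^{s'}$, then $b=a^{s/s'}$, and \eqref{hom} gives
\[
V(\theta,a,x,s)/s=V(\theta,b,x,s')/s'.
\]
Since $V=0$ at $s=0$, for each $\xi\in Y$ there is a number $\kappa_\xi$ with $V=\kappa_\xi s$ on $\pi^{-1}(\xi)$.

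Let $\eta>0$. The image under $\pi$ of $\{|V-\kappa_\xi s|\ge\eta\}$ is compact and does not contain $\xi$. The complements of these images form an open cover of $Y$. Take a finite subordinate partition of unity $(\chi_\xi)$ and put $f=\sum\kappa_\xi\chi_\xi$. Then $f\in C(Y)$ and $|V-s\,f\circ\pi|\le\eta$ on $\Sigma$.

Finally, the functions $(\theta,x,\alpha)\mapsto c(\theta,x)\exp(-\sum_j\alpha(\lambda_j))$ span an algebra that contains the constants and separates the points of $Y$. By the Stone--Weierstrass theorem, it approximates $f$ uniformly. \fin

\begin{proposition}\label{inst}
If $F$ is as in Theorem \ref{main} and satisfies condition (b), then the operator $N_F:(a,y)\mapsto F(a,\cdot,y(\cdot))$ belongs to $\G_0$.
\end{proposition}

\pf{Proposition \ref{inst}}
\emph{Step 1: regularization.} By Dini's theorem, $\min(F,Ls)\to F$ locally uniformly as $L\to\infty$. This truncation preserves (b), so we may assume $F\le Ls$. Let $\beta>0$ be small, and let $\rho\in C_c^\infty(0,\infty)$ be a probability density concentrated near $1$. The function
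\[
\tilde F(a,x,s)=\beta s+\int_0^\infty\rho(\lambda)\lambda^{-1}F(a,x,\lambda s)\,d\lambda
\]
satisfies (b) and is close to $F$ on compact sets. For $s>0$, monotonicity and the substitution $r=\lambda s$ give
\[
\beta\le\partial_s\tilde F\le\beta+L\int_0^\infty\lambda|\rho'(\lambda)|\,d\lambda .
\]
We may therefore assume that $F(a,x,\cdot)$ is a bi-Lipschitz bijection of $[0,\infty)$, uniformly in $(a,x)$.

\emph{Step 2: a flow ending at $F$.} For $\theta\in[0,1]$, put $F_\theta=(1-\theta)s+\theta F$ and define $V$ by
\[
V\big(\theta,a,x,F_\theta(a,x,s)\big)=F(a,x,s)-s .
\]
Then $V$ is continuous, vanishes at $s=0$, and is Lipschitz in $s$ with a uniform constant $L_1$. Property \eqref{hom} passes to linear combinations, inverses and compositions in $s$, so $V$ has it. Moreover,
\begin{equation}\label{eul}
F_{\theta+h}=F_\theta+hV(\theta,a,x,F_\theta).
\end{equation}

\emph{Step 3: iteration.} Let $K\subset X_+$ be compact. Choose $R$ such that $F_\theta(a,x,y(x))\le R-2$ for all $\theta,a,x$ and all $y\in K$. Given $\eta>0$, Lemma \ref{dense} provides a sum \eqref{sum} within $\eta$ of $V$ on $\Sigma$.

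Let $h=1/N$ be small and $0\le j<N$. Apply Lemma \ref{echo} once for each term of the sum, with $\epsilon=\sqrt h$ and $c=c_i(jh,\cdot)$, each time on the compact set of states obtained so far. Each application moves the state by $O(h)$, and $s\,g_i(a,s)$ is uniformly Lipschitz on $[0,R]$. Thus, for any compact set of states of norm at most $R-1$, we obtain an operator $E^{(j)}$ of arbitrarily small duration such that, on this set,
\[
\|E^{(j)}_az-z-hV(jh,a,\cdot,z)\|\le h\eta+Ch^{3/2}.
\]
The constant $C$ depends on the chosen sum, but not on $h$, $j$ or the compact set.

Choose $E^{(0)},E^{(1)},\dots$ successively, each for the image of $\A\times K$ under the preceding ones. Put
\[
d_j=\sup_{a\in\A,\ y\in K}\|E_a^{(j-1)}\cdots E_a^{(0)}y-F_{jh}(a,\cdot,y)\|,\qquad d_0=0 .
\]
As long as $d_j\le1$, the next step is defined, and \eqref{eul} gives
\[
d_{j+1}\le(1+L_1h)d_j+h(\eta+C\sqrt h).
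\]
Hence $d_j\le e^{L_1}(\eta+C\sqrt h)$ for all $j\le N$, provided that this bound is at most $1$. Choosing first $\eta$ and then $h$ makes $d_N$ arbitrarily small. The total duration is also arbitrarily small, so $N_F\in\G_0$. \fin

\section{Simultaneous controllability of system (\ref{sys})}\label{s5}

To reach the prescribed time $T$, we must hold an unknown state almost still under an unknown law.

\begin{lemma}\label{hold}
The identity operator belongs to $\G_t$ for every $t>0$.
\end{lemma}

\pf{Lemma \ref{hold}}
As $\lambda\to0$, the law $a^\lambda$ tends to the constant $a(0)$, uniformly over $\A$. By \eqref{Pl} and Lemma \ref{std}(ii), the linear heat flow
\[
H_{\tau,a}y(x)=\int_0^1\Gamma_{a(0)\tau}(x,\xi)\,y(\xi)\,d\xi
\]
belongs to $\G_\tau$. With $\gamma_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$, the maximum principle gives
\[
\gamma_\tau(x-\xi)-\gamma_\tau(x+\xi)-\gamma_\tau(2-x-\xi)\le\Gamma_\tau(x,\xi)\le\gamma_\tau(x-\xi).
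\]
Consequently, for $x,\xi$ in a fixed compact subset of $(0,1)$ and small $\tau$,
\begin{equation}\label{gauss}
\tfrac12\gamma_\tau(x-\xi)\le\Gamma_\tau(x,\xi)\le\gamma_\tau(x-\xi).
\end{equation}

Fix a small $\eta>0$. Choose $0\le\zeta\in C_c(0,1)$ whose support is a finite union of disjoint closed intervals $I_j$ of length at most $\eta$, with $d(x):=\operatorname{dist}(x,\operatorname{supp}\zeta)\le\eta$ on $[0,1]$. Choose $\vartheta\in C_c(0,1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $\operatorname{supp}\zeta\cup[\eta,1-\eta]$. For $\tau=t/N$, define
\[
L_ay(x)=\vartheta(x)\,\frac{H_{\tau,a}(\zeta y)(x)}{H_{\tau,a}\zeta(x)}=\vartheta(x)\int y\,d\nu_{a,x},
\]
where $\nu_{a,x}$ is a probability measure on $\operatorname{supp}\zeta$. The factor $\vartheta/H_{\tau,a}\zeta$ depends on $a$ only through $a(0)$. Multiplication by it therefore satisfies \eqref{hom}, and lies in $\G_0$ by Proposition \ref{inst}. Hence $L^N\in\G_t$.

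Let $\beta\in(0,\eta)$ be smaller than every gap between the $I_j$. The integral of $\zeta$ over $\{\xi:|\xi-x|\le d(x)+\beta/2\}$ has a positive lower bound independent of $x$. For large $N$, \eqref{gauss} thus gives
\[
\nu_{a,x}\{\xi:|\xi-x|>d(x)+\beta\}\le Ce^{-cN}\qquad(a\in\A,\ x\in\operatorname{supp}\vartheta),
\]
with $C,c>0$ independent of $N$.

Since $\vartheta=1$ on $\operatorname{supp}\zeta$, the value $L_a^Ny(x)$ is $\vartheta(x)$ times the mean of $y$ after $N$ steps of the Markov chain with kernel $\nu_a$ started at $x$. Except with probability $CNe^{-cN}$, the first step has length at most $2\eta$, and all later steps stay in one interval $I_j$. Using $y(0)=y(1)=0$ to bound $(1-\vartheta)y$, we obtain
\[
\|L_a^Ny-y\|\le2\sup_{|x-\xi|\le3\eta}|y(x)-y(\xi)|+CNe^{-cN}\|y\| .
\]
On a compact set of states this is uniformly small if we choose first $\eta$ and then $N$. \fin

All the ingredients of the main theorem are now available.

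\pf{Theorem \ref{main}}
Assume (a). Given $x\in(0,1)$, take $\phi\in X_+$ with $\phi(x)=1$. Apply (a) to a set consisting of two nonnegative multiples of $\phi$, and pass to the limit in \eqref{obs} at the point $x$. This gives (b) for $x\in(0,1)$, and continuity gives it at the endpoints.

Assume (b), and let $K$ and $\varepsilon\in(0,1)$ be given. Apply Lemma \ref{bar} with $c=0$ and $\beta=\varepsilon/2$ to the compact set $N_F(\A\times K)$. We obtain a time $\tau_0$, which we may take smaller than $T$. By Proposition \ref{inst} and Lemmas \ref{mult} and \ref{hold}, $N_F\in\G_{T-\tau_0/2}$. Hence some mobile control of duration $\tau\in(T-\tau_0,T)$ approximates $N_F$ on $\A\times K$ with error less than $\varepsilon/2$. Extend it by zero up to time $T$. By the choice of $\tau_0$, the final error is less than $\varepsilon$. \fin

\pf{Corollary \ref{blind}}
Suppose that $a,a^\lambda\in\A$ with $\lambda\ne1$. For large $R$, the set $B_R$ contains a pair $\phi,\lambda\phi$. Then (a) and \eqref{obs} would force $y_d=\lambda y_d$. Thus (a) implies (b).

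Assume (b). On $B_R$, the integral $\int_0^1y_0\sin\pi x\,dx$ has a positive lower bound. For $a\in\A$, the free solutions starting in $B_R$ satisfy
\[
\frac d{dt}\int_0^1y\sin\pi x\,dx=-\pi^2\int_0^1A(y)\sin\pi x\,dx\ge-C\int_0^1y\sin\pi x\,dx .
\]
Hence the closure $K_1$ of $P_{T/3}(\A\times B_R)$ is a compact subset of $X_+\setminus\{0\}$. The set $K_2=P_{T/3}(\A\times K_1)$ is then compact, and its elements are positive in $(0,1)$.

Let $F(a,x,s)=\min(ns,y_d(x))$. By Dini's theorem, for large $n$ we have $\|F(a,\cdot,z)-y_d\|<\varepsilon/2$ for all $z\in K_2$. Condition \eqref{hom} holds because it only concerns $\lambda=1$. Take $u=0$ up to time $2T/3$, and then use Theorem \ref{main} on $K_2$ with time $T/3$ and accuracy $\varepsilon/2$. This proves (a).

Finally, if $a=a^\lambda$ with $\lambda\ne1$, then $a(s)=a(\lambda^js)$ for all $j\in\mathbb Z$. Continuity at $0$ shows that $a$ is constant. The converse is clear. \fin

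\pf{Corollary \ref{ens}}
Suppose that $a$ and $b=a^\lambda$ are distinct elements of $\A$. Choose continuous data and targets with $y_0(a)=\lambda y_0(b)$, $y_d(b)=0$ and $y_d(a)\ne0$. By \eqref{obs}, statement (a) fails for small $\varepsilon$.

Assume (b). The state $z_a=P_{T/2,a}y_0(a)$ depends continuously on $a$ and is positive in $(0,1)$. Choose $\zeta\in C_c(0,1)$ with $0\le\zeta\le1$ and $\|(1-\zeta)y_d(a)\|<\varepsilon/2$ for all $a\in\A$. Put
\[
F(a,x,s)=\frac{\zeta(x)\,y_d(a)(x)}{z_a(x)}\,s .
\]
If $a,a^\lambda\in\A$, then $a^\lambda=a$, so \eqref{hom} holds by linearity in $s$. Take $u=0$ up to time $T/2$, and then use Theorem \ref{main} on $\{z_a:a\in\A\}$ with time $T/2$ and accuracy $\varepsilon/2$. \fin

\end{document}
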